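# Learning Sparse Halfspaces with Malicious Noise: Noise-Dependent Sample Complexity and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study efficient learning of homogeneous $s$-sparse halfspaces in $\mathbb R^d$ to error $\epsilon$ under malicious noise of rate $\eta=O(\epsilon)$. For isotropic log-concave distributions, Shen and Zhang gave an algorithm using $\tilde O(\frac1\epsilon s^2\log^5 d)$ samples. They asked whether the factor $s^2$ is needed and whether heavy tails can be handled. We give a polynomial-time active learning algorithm with sample complexity
$$O\Big(\Big(\frac{s}{\epsilon}+\frac{\eta^2s^2}{\epsilon^3}\Big)\log\frac{ed}{s}\Big).$$
It uses fewer labels than theirs and needs only four bounded moments, together with anti-concentration conditions. For $\eta=O(\epsilon/\sqrt s)$, the bound is linear in $s$. With running time $d^{O(t)}$, the quadratic term shrinks by a factor of $t$. When $d\ge s^{2+\Omega(1)}$, we match the first term by an information-theoretic lower bound and the second by a low-degree polynomial lower bound, both up to constants. We also prove a statistical query lower bound.

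## 1 Introduction

In the malicious noise model [KL93], each example is replaced, with probability $\eta$, by an instance and a label of an adversary's choice. Awasthi, Balcan and Long [ABL17] showed that under isotropic log-concave distributions, halfspaces can be learned efficiently to error $\epsilon$ at a noise rate $\eta=\Omega(\epsilon)$, which is the best possible order. Shen and Zhang [SZ20] made this guarantee attribute-efficient. For an $s$-sparse target, their algorithm draws $\tilde O(\frac1\epsilon s^2\log^5d)$ instances and queries $\tilde O(s\log^4\frac d\epsilon)$ labels.

Two questions were left open in [SZ20]. The first concerns the factor $s^2$, which their bound pays however small $\eta$ is. By contrast, nearly linear dependence on $s$ is possible when only labels are corrupted [MM23]. The second is whether the distribution may have heavy tails.

We address both. The quadratic term carries a coefficient $(\eta/\epsilon)^2$, so it is dominated by the linear term once $\eta\le\epsilon/\sqrt s$. Above that rate, it is necessary in two standard restricted models of computation. Tails with only four moments cost nothing beyond constants.

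### 1.1 Main results

The following statements take the failure probability to be constant. Precise versions are Theorems 4 and 9.

**Theorem 1 (Informal).** *Let the clean distribution be isotropic log-concave, or more generally satisfy Assumption 1 below. If $\eta\le c_0\epsilon$, then $s$-sparse halfspaces can be properly learned in polynomial time with the resources in the last row of the table. Moreover, for every $1\le t\le s$, they can be learned in time $\mathrm{poly}(d^t,1/\epsilon)$ from*
$$O\Big(\Big(\frac s\epsilon+\frac{\eta^2s^2}{t\,\epsilon^3}\Big)\log d\Big)\tag{1.1}$$
*samples.*

| Work | Distribution | Samples | Labels |
|---|---|---|---|
| [SZ20] | log-concave | $\tilde O(\frac{s^2}{\epsilon}\log^5d)$ | $\tilde O(s\log^2\frac d\epsilon\log d\log\frac1\epsilon)$ |
| [She21] | log-concave | $\frac d\epsilon\,\mathrm{polylog}(d,\frac1\epsilon)$ | $d\,\mathrm{polylog}(d,\frac1\epsilon)$ |
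| This paper | Assumption 1 | $O\big(\frac s\epsilon\log\frac{ed}s+\min\{\frac{\eta^2s^2}{\epsilon^3}\log\frac{ed}s,\frac{\eta d}{\epsilon^2}\log d\}\big)$ | $O\big(s\log\frac{ed\log(e/\epsilon)}{s}\log\frac e\epsilon\big)$ |

At $\eta=\Theta(\epsilon)$, our sample bound removes at least four logarithmic factors from that of [SZ20]. At smaller noise rates, it saves a further factor of order $\min\{s,\epsilon^2/\eta^2\}$.

**Theorem 2 (Informal).** *Let the clean distribution be standard Gaussian and let $d\ge s^{2+\Omega(1)}$. Every learner needs the first term of (1.1). Whenever the second term dominates, polynomials of degree $\Theta(t\log d)$ need that many samples for a testing problem that reduces to learning. Statistical query learners face the same barrier, up to a factor $t\log d$.*

Degree $t\log d$ is the customary proxy for running time $d^{\Theta(t)}$, and in that sense (1.1) is tight up to constants. The proxy is a heuristic with known counterexamples [Mao26]. We do not claim a lower bound against all polynomial-time algorithms.

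### 1.2 Related works

Variance-based outlier removal for malicious noise appears in [KLS09]. In [ABL17] it is combined with margin-based active learning [BBZ07]. Shen [She21] obtained nearly linear sample complexity in $d$ for dense halfspaces. Zeng and Shen [ZS25] learn sparse halfspaces at a constant noise rate from $O(s^2\log^5d)$ samples, under a margin condition that makes their setting incomparable to ours. For label noise, heavy-tailed distributions were treated in [BZ17, DKTZ20].

A quadratic dependence on sparsity is familiar in robust mean estimation, from both algorithms [BDLS17, DKLP22] and lower bounds [DKS17, BB20]. The conditional lower bound of [BB20] already involves the square of the corruption rate. Tradeoffs between corruption rate and sample size for dense estimation appear in [DHPT25]. These works do not treat halfspace learning. Section 3.3.3 lists the techniques we borrow.

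**Roadmap.** Section 2 sets up the problem. Section 3 presents the algorithm, Section 4 states its guarantees and the lower bounds, and Section 5 concludes. Full proofs are in the appendices.

## 2 Preliminaries

Let $d\ge2$. The target $w^*\in\mathbb R^d$ is an $s$-sparse unit vector, and $\mathrm{err}_D(w)=\Pr_{x\sim D}(\mathrm{sign}(w\cdot x)\ne\mathrm{sign}(w^*\cdot x))$. We write $\theta(u,v)$ for the angle between $u$ and $v$.

**Assumption 1.** There are known constants $U\ge1$ and $L\in(0,1]$ such that for all unit vectors $u,v$ and all $b>0$:

- (a) $\mathbb E_{x\sim D}\big[(1+(v\cdot x)^4)\,\mathbf 1\{|u\cdot x|\le b\}\big]\le U\min\{b,1\}$;
- (b) $\Pr_{x\sim D}(\mathrm{sign}(u\cdot x)\ne\mathrm{sign}(v\cdot x))\ge L\,\theta(u,v)$.

Every isotropic log-concave distribution satisfies Assumption 1 with absolute constants. So does the multivariate Student distribution with any fixed number of degrees of freedom greater than four (Lemma 10).

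**Assumption 2.** On each call, independently of the past, with probability $1-\eta$ the oracle generates $x\sim D$ with label $\mathrm{sign}(w^*\cdot x)$. Otherwise it generates an arbitrary pair, which may depend on the entire history.

The learner sees the instance and pays separately for its label. The sample complexity counts instances and the label complexity counts labels. The learner is given $\eta$. An upper bound is enough, and then replaces $\eta$ in our guarantees.

The operator $\mathcal H_s$ retains the $s$ entries of largest magnitude. For a matrix, $\|H\|_1$ is the entrywise $\ell_1$-norm. In upper bounds, $O(\cdot)$ hides dependence on $U$ and $L$ only.

## 3 Main Algorithm

### 3.1 Overview

The algorithm works in phases. Phase $k$ starts from a sparse vector $w_{k-1}$ within distance $r_k$ of $w^*$. It uses instances in a band of width $\Theta(r_k)$ to estimate $(w^*-w_{k-1})/r_k$ to constant accuracy.

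We express this correction in a dictionary governed by an integer $t\in[1,s]$. For each $I\subseteq[d]$ with $|I|=t$, list the points of the lattice $\frac1{2\sqrt t}\mathbb Z^I$ that lie in the unit ball. Let $A\in\mathbb R^{d\times J}$ have all these points as columns $a_1,\dots,a_J$, keeping repetitions across different sets $I$. For $t=1$, the columns are multiples of coordinate vectors and $J=5d$. Put $h=\lceil2s/t\rceil$ and
$$W=\{\lambda\in\mathbb R^J:\ \|\lambda\|_1\le2\sqrt h,\ \|\lambda\|_2\le2,\ \|A\lambda\|_2\le1\}.$$
Every $2s$-sparse vector in the unit ball equals $A\lambda$ for some $\lambda\in W$ (Lemma 12).

The feature vector $\Phi(x)\in\mathbb R^J$ is obtained by clipping each entry of $A^\top x$ to $[-M,M]$. The hinge loss is $\ell(z)=\max\{0,1-z/\tau\}$.

> **Algorithm 1.** Set $w_0=0$. For $k=1,\dots,k_0$:
>
> 1. **Localization.** Draw instances $x_1,\dots,x_{N_k}$. Let $T=\{i:|w_{k-1}\cdot x_i|\le Br_k\}$.
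> 2. **Soft outlier removal.** Compute $q\in[0,1]^T$ by Algorithm 2.
> 3. **Random sampling.** Draw fresh independent $\zeta_1,\dots,\zeta_{N_k}\sim\mathrm{Bernoulli}(m_k/n_k)$. Query the label $y_i$ of each $i\in T$ with $\zeta_i=1$.
> 4. **Loss minimization.** Let $f_\lambda(x)=w_{k-1}\cdot x/r_k+\lambda\cdot\Phi(x)$. Find $\hat\lambda\in W$ that minimizes, to additive error $\tau$,
> $$\ell_k(\lambda)=\frac1{m_k}\sum_{i\in T}\zeta_iq_i\,\ell(y_if_\lambda(x_i)).$$
> 5. Set $v_k=w_{k-1}+r_kA\hat\lambda$ and $w_k=\mathcal H_s(v_k)/\|\mathcal H_s(v_k)\|_2$. If $v_k=0$, let $w_k$ be any coordinate vector.
>
> Return $w_{k_0}$.

### 3.2 Hyper-parameter setting

The following constants depend only on $U$ and $L$:
$$B=\Big(\frac{96U}{L}\Big)^{1/3},\quad K=UB,\quad \tau=\frac{L}{224U},\quad \beta=\frac{\tau^2}{B},\quad \xi_0=\frac{\beta^2}{16K},\quad c_0=\frac{\xi_0}{8U},\quad C_1=\frac{2K}{\beta\xi_0}.$$
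We assume $\eta\le c_0\epsilon$. The local noise level $\xi$ and the clipping level $M$ are
$$\xi=\max\Big\{\frac{8U\eta}{\epsilon},\frac{\xi_0}{\sqrt h}\Big\}\le\xi_0,\qquad M=\sqrt{C_1\xi h}.$$
Let $k_0=\lceil\log_2(4U/\epsilon)\rceil$. For $1\le k\le k_0$, set
$$r_k=2^{1-k},\qquad \delta_k=\frac{\delta}{2(k_0-k+1)^2},\qquad \Lambda_k=\ln\frac{16J}{h\delta_k},\qquad m_k=C_2h\Lambda_k,$$
$$N_k=\Big\lceil\frac1{r_k}\Big(m_k+C_3\min\Big\{\xi^2h^2\Lambda_k,\ \xi J\ln\frac{16J}{\delta_k}\Big\}\Big)\Big\rceil,\qquad n_k=r_kN_k.$$
Here $C_2$ and $C_3$ are sufficiently large in terms of the preceding constants. Note that $r_k\ge\epsilon/(4U)$ and $\sum_k\delta_k\le\delta$. Since $J\ge h$ (Lemma 12), we also have $\Lambda_k\ge2$ and $e^{-\Lambda_k}\le\delta_k/16$.

### 3.3 Soft outlier removal with a noise-dependent threshold

#### 3.3.1 A natural approach and its limits

This subsection is motivation only, and takes $t=1$. The natural approach reweights the sample until its second moment in sparse directions is $O(1)$. The entrywise sampling error from $n$ clipped instances is about $\sqrt{\log d/n}+M^2\log d/n$, and the semidefinite relaxation multiplies it by $s$. This argument therefore needs $n\gtrsim s^2\log d$ at every noise rate.

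However, a $\xi$ fraction of a sample with second moment $V$ changes the loss by only about $\sqrt{\xi V}$. So $V\approx1/\xi$ is enough. To profit from this we must also choose $M$ correctly, since the usual level $M\approx\sqrt s$ would still require $n\gtrsim\xi s^2\log d$. We clip at $M\approx\sqrt{\xi s}$. This may inflate the relaxed second moment by $s/M^2\approx1/\xi$, which is exactly what we can afford.

#### 3.3.2 The convex program

Define
$$\mathcal M=\{H\in\mathbb R^{J\times J}:\ H\succeq0,\ \|H\|_1\le4h,\ \mathrm{tr}\,H\le4,\ \mathrm{tr}(AHA^\top)\le1\}.$$
Then $\lambda\lambda^\top\in\mathcal M$ for every $\lambda\in W$.

> **Algorithm 2.** Return $q\in[0,1]^T$ that satisfies
> $$\sup_{H\in\mathcal M}\frac1{n_k}\sum_{i\in T}q_i\,\Phi(x_i)^\top H\Phi(x_i)\le\frac{\beta^2}{\xi}\tag{3.1}$$
> and, subject to this, maximizes $\sum_iq_i$ to additive error $\beta n_k$.

For the analysis of a phase, we condition on the past and generate the batch as follows. Draw i.i.d. *latent* instances $x_1^\circ,\dots,x^\circ_{N_k}\sim D$ with correct labels $y_i^\circ$. Let $E$ be the set of corrupted calls, so that $(x_i,y_i)=(x_i^\circ,y_i^\circ)$ for $i\notin E$. Write $\chi_i=\mathbf 1\{|w_{k-1}\cdot x_i^\circ|\le Br_k\}$.

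**Lemma 3.** *With probability at least $1-\delta_k/8$, there is a set $G$, obtained from $\{i:\chi_i=1\}$ by deleting at most $\beta n_k$ indices, such that*
$$\sup_{H\in\mathcal M}\frac1{n_k}\sum_{i\in G}\Phi(x_i^\circ)^\top H\Phi(x_i^\circ)\le\frac{\beta^2}{\xi}.$$

#### 3.3.3 Comparison to prior works

The phase structure, soft outlier removal and subsampling of labels follow [ABL17, SZ20]. The hard-thresholding step comes from [Zha18]. The relaxation is due to [dEJL07] and was used for robust learning in [BDLS17, SZ20]. Clipping coordinates under a fourth-moment condition is from [DKLP22]. The use of the matrix Chernoff bound for dense problems is from [She21]. Trading time for samples by enumerating small supports is known from certification of restricted isometries [KZ11, DKWB21].

We add three ingredients. First, the variance threshold and the clipping level both depend on the local noise rate. Second, we learn directly over a clipped dictionary, which makes the time tradeoff valid under heavy tails. Third, our loss analysis is one-sided: we bound the hinge loss at a single point and need uniform convergence only for a bounded loss.

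## 4 Performance Guarantee

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Let $\epsilon,\delta\in(0,1)$, $\eta\le c_0\epsilon$ and $t\in\{1,\dots,s\}$. Algorithm 1 runs in time $\mathrm{poly}(d^t,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$, it returns an $s$-sparse unit vector of error at most $\epsilon$ and satisfies the following bounds.*

1. *For $t=1$, it queries $O\big(s\log\frac{ed\log(e/\epsilon)}{s\delta}\log\frac e\epsilon\big)$ labels, and its sample complexity is*
$$O\Big(\frac s\epsilon\log\frac{ed}{s\delta}+\min\Big\{\frac{\eta^2s^2}{\epsilon^3}\log\frac{ed}{s\delta},\ \frac{\eta d}{\epsilon^2}\log\frac d\delta\Big\}\Big).$$
2. *For every $t$, it queries $O\big(s\log\frac{d\log(e/\epsilon)}{\delta}\log\frac e\epsilon\big)$ labels, and its sample complexity is*
$$O\Big(\Big(\frac s\epsilon+\frac{\eta^2s^2}{t\epsilon^3}\Big)\log\frac d\delta\Big).$$

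A passive learner can run the same algorithm and ignore the labels that are not requested.

**Corollary 5.** *If $\eta\le c_0\epsilon/\sqrt s$, then $O(\frac s\epsilon\log\frac{ed}{s\delta})$ labeled examples suffice for passive learning in polynomial time.*

**Remark.** The proof uses nothing about the corrupted set except $|E|\le\xi n_k$. Theorem 4 therefore also holds in the batched nasty noise model of [She21], where the adversary inspects each phase's batch and replaces any $\eta$ fraction of it.

### 4.1 Soft outlier removal

**Proposition 6.** *Algorithm 2 runs in time polynomial in $J$ and $N_k$. With probability at least $1-\delta_k/4$,*
$$|E|\le\xi n_k,\qquad |T|\le3Kn_k,\qquad \sum_{i\in T}(1-q_i)\le3\beta n_k.\tag{4.1}$$

### 4.2 Label-efficient empirical risk minimization

The next proposition shows that some feasible point has small loss.

**Proposition 7.** *Suppose $\|w_{k-1}-w^*\|_2\le r_k$. Outside an event of probability at most $\delta_k/8$, (4.1) implies $\min_{\lambda\in W}\ell_k(\lambda)\le10U\tau$.*

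Conversely, every point of small loss has small error in the band. Below, $y=\mathrm{sign}(w^*\cdot x)$.

**Proposition 8.** *Outside an event of probability at most $\delta_k/8$, (4.1) implies that for all $\lambda\in W$,*
$$\Pr_{x\sim D}\big(y\,(w_{k-1}+r_kA\lambda)\cdot x\le0,\ |w_{k-1}\cdot x|\le Br_k\big)\le r_k\,(\ell_k(\lambda)+3\tau).$$

### 4.3 Proof sketch of Theorem 4

By Propositions 7 and 8, the error of $v_k$ inside the band is a small multiple of $r_k$. Assumption 1(a) gives the same bound outside the band. Assumption 1(b) then bounds the angle to $w^*$, and the distance to $w^*$ halves in each phase. The sample sizes grow geometrically, so the last phase dominates. Appendix C gives the full proof.

### 4.4 Lower bounds

Given a query $g$ with values in $[0,1]$ and mean $p$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$ [FGRVX17].

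**Theorem 9.** *There is an absolute constant $c>0$ such that the following holds. Let $D=N(0,I_d)$, $s\ge2$, $d\ge128s^2$ and $0<\eta\le\epsilon\le1/40$. Put $\Lambda_0=\ln(d/s^2)$. Learners may be improper and must reach error $\epsilon$ with probability $2/3$.*

1. *Even without noise, every learner needs $c\frac s\epsilon\ln\frac ds$ samples.*

*Furthermore, there are i.i.d. $\eta$-malicious example distributions $P_v$ with $s$-sparse targets, a prior on $v$, and a distribution $Q$ with the following properties. Let $t$ be an integer with $1\le t\le cs\eta^2/\epsilon^2$.*

2. *Every learner yields a test between $P_v$ and $Q$ with constant advantage, using $O(1/\epsilon)$ more samples. However, if $n\le c\frac{\eta^2s^2}{t\epsilon^3}\Lambda_0$, then every polynomial $g$ of degree at most $t\Lambda_0$ in $n$ labeled examples satisfies*
$$\big(\mathbb E_v\mathbb E_{P_v^n}g-\mathbb E_{Q^n}g\big)^2\le2(s^2/d)^{3/4}\,\mathrm{Var}_{Q^n}(g).$$
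3. *If $\epsilon\ge e^{-s}$ and $n\le c\frac{\eta^2s^2}{t^2\epsilon^3}$, then every learner that accesses $P_v$ through $\mathrm{VSTAT}(n)$ needs at least $\frac13(d/s^2)^{t/4}-1$ queries.*

If $t>cs\eta^2/\epsilon^2$, then (1.1) is $O(\frac s\epsilon\log d)$, and Part 1 already matches it.

Part 1 is a standard application of Fano's inequality. Parts 2 and 3 adapt the hidden-direction construction of [DKS17], using the low-degree method [KWB19] and the correlation argument of [FGRVX17]. In our construction, the adversary spends its budget near the decision boundary and cancels the first moment conditionally on both the label and the margin.

## 5 Conclusion and Open Questions

We showed that the quadratic cost of malicious noise scales with $(\eta/\epsilon)^2$, that extra running time reduces it, and that four moments suffice. Three questions remain. Our lower bounds do not determine the sample complexity for $d\le s^2$. Our label bound multiplies the logarithms that are added in the $\Omega(s\log\frac ds+s\log\frac1\epsilon)$ lower bound of [SZ20]. Finally, it would be valuable to derive the quadratic barrier by reduction from a standard hardness assumption.

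## Appendix A. Useful Properties of the Distribution and the Dictionary

**Lemma 10.** *Suppose every two-dimensional marginal of $D$ has a density that is at most $C(1+\|z\|_2)^{-p}$ everywhere, with $p>6$, and at least $c$ on the centered disc of radius $R$. Then Assumption 1 holds with constants depending only on $C,p,c,R$.*

*Proof.* Take orthonormal coordinates $z$ on a plane containing $u$ and $v$, with $z_1=u\cdot x$. The expectation in (a) is at most $C\int_{|z_1|\le b}(1+\|z\|_2)^{4-p}dz$. The integral is bounded by a constant because $p-4>2$. It is also at most $2b\int(1+|z_2|)^{4-p}dz_2$. For (b), the disagreement region meets the disc in a set of area $R^2\theta(u,v)$. ∎

Two-dimensional marginals of isotropic log-concave distributions have density at least an absolute constant on the disc of radius $1/9$, and at most $Ce^{-\|z\|_2/C}$ everywhere [LV07, KLT09]. For the Student distribution with $p-2$ degrees of freedom, the marginal density is proportional to $(1+\|z\|_2^2/(p-2))^{-p/2}$. Lemma 10 thus covers both families.

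**Lemma 11.** *Let $u$ be a unit vector, $\|w-u\|_2\le r$ and $b\ge1$. Then*
$$\Pr\big(|(w-u)\cdot x|\ge|u\cdot x|>br\big)\le3Ur/b^3.$$
*Moreover, $\mathrm{err}_D(w)\le4U\|w-w^*\|_2$.*

*Proof.* Consider the part of the event on which $2^jbr<|u\cdot x|\le2^{j+1}br$. By Markov's inequality and Assumption 1(a), its probability is at most $r^4\cdot U2^{j+1}br/(2^jbr)^4=2Ur\,8^{-j}/b^3$. Sum over $j\ge0$. For the second claim, take $u=w^*$ and $b=1$, and add $\Pr(|w^*\cdot x|\le r)\le Ur$. ∎

**Lemma 12.** *We have $h\le J\le(16d)^t$. Every $2s$-sparse $v$ with $\|v\|_2\le1$ equals $A\lambda$ for some $\lambda\in W$.*

*Proof.* The columns listed for a set $I$ correspond to integer vectors of $\ell_1$-norm at most $2t$. There are at most $2^t\binom{3t}t\le16^t$ of them, and at least three. Hence $(16d)^t\ge J\ge3\binom dt\ge3s/t\ge h$.

Let $z\ne0$ be supported on $I$. Rounding the coordinates of $z/\|z\|_2$ toward zero gives a column $a$ listed for $I$ with $\big\|z-\|z\|_2\,a\big\|_2\le\|z\|_2/2$. Iterating expresses $z$ in these columns with coefficients of $\ell_1$-norm at most $2\|z\|_2$.

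Now split the support of $v$ into at most $h$ pieces, all but the last of size exactly $t$, and write $v=\sum_jv^{(j)}$ accordingly. Pad the last piece to size $t$. The resulting sets are distinct, so they use disjoint lists of columns. Representing each $v^{(j)}$ as above gives $\|\lambda\|_1\le2\sum_j\|v^{(j)}\|_2\le2\sqrt h$ and $\|\lambda\|_2^2\le4\sum_j\|v^{(j)}\|_2^2\le4$. ∎

## Appendix B. Concentration Results

**Lemma 13 (Chernoff bound [Tro12]).** *Let $Y_i$ be independent positive semidefinite $J_0\times J_0$ matrices with $\|Y_i\|\le R$ and $\sum_i\mathbb EY_i\preceq\mu I$. Then $\Pr(\|\sum_iY_i\|\ge2\mu)\le J_0e^{-\mu/(3R)}$. The scalar case is $J_0=1$.*

**Lemma 14.** *Let $Y_i\in\mathbb R^{J_0}$ be independent, with $\|Y_i\|_\infty\le R$ and $\sum_i\mathbb EY_{ij}^2\le Kn_0$ for all $j$. Put $Z=\frac1{n_0}\sum_i(Y_i-\mathbb EY_i)$ and*
$$S=\sup\{|z\cdot Z|:\ \|z\|_1\le\sqrt{h_0},\ \|z\|_2\le1\}.$$
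*There is an absolute constant $C$ such that for all $p\ge2$,*
$$\|S\|_{L^p}\le C\sqrt{h_0}\,\Big(\frac{J_0}{h_0}\Big)^{1/p}\Big(\sqrt{\frac{Kp}{n_0}}+\frac{Rp}{n_0}\Big).$$

*Proof.* Interpolation gives $\|z\|_{p/(p-1)}\le\|z\|_1^{1-2/p}\|z\|_2^{2/p}\le h_0^{1/2-1/p}$. By Hölder's inequality, $S\le h_0^{1/2-1/p}\|Z\|_p$. Next, $\mathbb E\|Z\|_p^p\le J_0\max_j\mathbb E|Z_j|^p$. Finally, integrating Bernstein's inequality gives $\|Z_j\|_{L^p}\le C(\sqrt{Kp/n_0}+Rp/n_0)$. ∎

We always take $p=\Lambda_k$. By Markov's inequality, a random variable exceeds $e$ times its $L^{\Lambda_k}$-norm with probability at most $e^{-\Lambda_k}\le\delta_k/16$.

## Appendix C. Performance Guarantee of Algorithm 1

Fix a phase $k$ and condition on the past. Write $u=w_{k-1}$, drop the subscript from $r,n,m,N,\Lambda$, and put $\Phi_i^\circ=\Phi(x_i^\circ)$. Define
$$\nu(g)=\frac1r\,\mathbb E_{x\sim D}\big[g(x)\mathbf 1\{|u\cdot x|\le Br\}\big].$$
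Both $\frac1n\sum_i\chi_ig(x_i^\circ)$ and $\frac1m\sum_i\zeta_i\chi_ig(x_i^\circ)$ are sums of i.i.d. terms and have expectation $\nu(g)$. Assumption 1(a) gives
$$\nu(1),\ \ \nu((v\cdot x)^2),\ \ \nu((v\cdot x)^4)\ \le K\qquad\text{whenever }\|v\|_2\le1.\tag{C.1}$$
In the first phase, where $u=0$ and $r=1$, this follows by letting $b\to\infty$.

### C.1 Analysis of clipping

Let $\Delta(x)=\Phi(x)-A^\top x$.

**Lemma 15.** *For all $\lambda\in W$ and $H\in\mathcal M$, we have $\nu(|\lambda\cdot\Delta|)\le\beta$ and $\nu(\Phi^\top H\Phi)\le\beta^2/(4\xi)$.*

*Proof.* Since $|\Delta_j|=(|a_j\cdot x|-M)_+$, (C.1) gives $\nu(|\Delta_j|)\le K/M^3$ and $\nu(\Delta_j^2)\le K/M^2$. Also $M^2\ge C_1\xi_0\sqrt h=2K\sqrt h/\beta\ge1$. Hence
$$\nu(|\lambda\cdot\Delta|)\le2\sqrt h\,K/M^3\le\beta.$$

For the second claim, $AHA^\top$ is positive semidefinite with trace at most one. By (C.1), $\nu(x^\top AHA^\top x)\le K$. By Cauchy–Schwarz, $\nu(\Delta^\top H\Delta)\le\|H\|_1K/M^2\le4K/(C_1\xi)$. Since $H\succeq0$,
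$$\nu(\Phi^\top H\Phi)\le2K+\frac{8K}{C_1\xi}\le\frac{\beta^2}{8\xi}+\frac{\beta^2}{8\xi}.$$
The last step uses $\xi\le\xi_0$ and $C_1=32K^2/\beta^3\ge64K/\beta^2$. ∎

### C.2 Analysis of Algorithm 2

*Proof of Lemma 3.* By the choice of $N_k$, one of the following cases holds.

**Case 1: $n\ge C_3\xi^2h^2\Lambda$.** We delete nothing. Apply Lemma 14 to $Y_i=\chi_i\mathrm{vec}(\Phi_i^\circ\Phi_i^{\circ\top})$, with $J_0=J^2$, $h_0=h^2$, $R=M^2$ and $n_0=n$. The variance condition follows from (C.1) and Cauchy–Schwarz.

For $H\in\mathcal M$, the vector $\mathrm{vec}(H)/4$ is admissible in Lemma 14, because $\|H\|_F\le\mathrm{tr}\,H\le4$. Moreover $(J^2/h^2)^{1/\Lambda}\le e^2$. So with probability at least $1-\delta_k/16$,
$$\sup_{H\in\mathcal M}\Big|\frac1n\sum_i\chi_i\Phi_i^{\circ\top}H\Phi_i^\circ-\nu(\Phi^\top H\Phi)\Big|=O\Big(h\sqrt{\frac\Lambda n}+\frac{\xi h^2\Lambda}n\Big)=\frac{O(C_3^{-1/2})}{\xi}\le\frac{\beta^2}{2\xi}.$$
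Lemma 15 completes this case.

**Case 2: $n\ge C_3\xi J\ln(16J/\delta_k)$.** Delete the indices with $\|\Phi_i^\circ\|_2^2>2KJ/\beta$. Since $\nu(\|\Phi\|_2^2)\le KJ$, the expected number deleted is at most $\beta n/2$. By Lemma 13 and $n\ge m$, at most $\beta n$ are deleted, except with probability $\delta_k/16$.

Let $\gamma=\beta^2/(16\xi)$ and $\Sigma=\nu(\Phi\Phi^\top)+\gamma I$. The independent matrices
$$Y_i=\tfrac1n\mathbf 1\{i\in G\}\,\Sigma^{-1/2}\Phi_i^\circ\Phi_i^{\circ\top}\Sigma^{-1/2}$$
satisfy $\sum_i\mathbb EY_i\preceq I$ and $\|Y_i\|\le32KJ\xi/(\beta^3n)$. For $C_3\ge96K/\beta^3$, Lemma 13 gives $\frac1n\sum_{i\in G}\Phi_i^\circ\Phi_i^{\circ\top}\preceq2\Sigma$, except with probability $\delta_k/16$. By Lemma 15, every $H\in\mathcal M$ has $2\,\mathrm{tr}(H\Sigma)\le\beta^2/(2\xi)+8\gamma=\beta^2/\xi$. ∎

*Proof of Proposition 6.* We have $\mathbb E|E|=\eta n/r\le\xi n/2$ and $\xi n\ge\xi m\ge\xi_0C_2\Lambda$. Also $\mathbb E\sum_i\chi_i\le Kn$. By Lemma 13, each of the bounds $|E|\le\xi n$ and $\sum_i\chi_i\le2Kn$ fails with probability at most $\delta_k/16$. Together they give $|T|\le3Kn$.

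On the event of Lemma 3, the indicator of $G\setminus E\subseteq T$ is feasible for (3.1). It omits at most $\xi n+\beta n$ indices of $T$. Adding the optimization error and using $\xi\le\beta$ proves (4.1).

For the running time, note that $\Phi^\top H\Phi\le4hM^2$ for all $H\in\mathcal M$. The feasible set is therefore convex, downward closed, and contains a cube of inverse-polynomial side. Maximizing over $\mathcal M$ is a bounded semidefinite program, which supplies a weak separation oracle. The ellipsoid method [GLS88] finds a nearly feasible, nearly optimal point. Scaling it down by an inverse-polynomial amount makes (3.1) hold exactly. ∎

### C.3 Analysis of random sampling and loss minimization

*Proof of Proposition 7.* By Lemma 12, choose $\lambda^*\in W$ with $A\lambda^*=(w^*-u)/r$. This choice depends only on the past. For every $x$ in the band and either label $y$,
$$\ell(yf_{\lambda^*}(x))\le1+\frac{B+|\lambda^*\cdot\Phi(x)|}\tau\le1+\frac{B+2\sqrt hM}{\tau}=O(h).\tag{C.2}$$

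**Clean examples.** With the correct label, $yf_{\lambda^*}(x)=|w^*\cdot x|/r+y\lambda^*\cdot\Delta(x)$. By Assumption 1(a) and Lemma 15,
$$\nu(\ell(yf_{\lambda^*}))\le\frac1r\Pr(|w^*\cdot x|\le\tau r)+\frac\beta\tau\le2U\tau.$$
Apply Lemma 13, using (C.2) and $m=C_2h\Lambda$. Except with probability $\delta_k/16$,
$$\frac1m\sum_i\zeta_i\chi_i\,\ell(y_i^\circ f_{\lambda^*}(x_i^\circ))\le4U\tau.$$
This bounds the contribution of $T\setminus E$ to $\ell_k(\lambda^*)$.

**Corrupted examples.** Condition on the batch and on $q$, and assume (4.1). By Cauchy–Schwarz and (3.1) with $H=\lambda^*\lambda^{*\top}$,
$$\frac1n\sum_{i\in T\cap E}q_i\Big(1+\frac{B+|\lambda^*\cdot\Phi(x_i)|}\tau\Big)\le\frac{2B\xi}{\tau}+\frac1\tau\sqrt{\xi\cdot\frac{\beta^2}{\xi}}\le\frac{3B\beta}\tau=3\tau.$$
The coins $\zeta_i$ are drawn after the batch and the weights are fixed. So by Lemma 13 and (C.2), the contribution of $T\cap E$ to $\ell_k(\lambda^*)$ is at most $6\tau$, except with probability $\delta_k/16$.

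Adding the two contributions gives $\ell_k(\lambda^*)\le10U\tau$. ∎

*Proof of Proposition 8.* Let $\psi=\min\{1,\ell\}$ and
$$\Psi(\lambda)=\frac1m\sum_i\zeta_i\chi_i\,\psi(y_i^\circ f_\lambda(x_i^\circ)).$$

**Step 1: comparison with $\ell_k$.** Put $\bar q_i=q_i$ for $i\in T\setminus E$, and $\bar q_i=0$ otherwise. Then $\chi_i-\bar q_i\in[0,1]$, and (4.1) gives $\sum_i(\chi_i-\bar q_i)\le4\beta n$. Conditionally on the batch and on $q$, Lemma 13 gives $\sum_i\zeta_i(\chi_i-\bar q_i)\le8\beta m$, except with probability $\delta_k/16$. Since $\psi\le1$ and $\psi\le\ell$, every $\lambda$ then satisfies
$$\Psi(\lambda)\le\ell_k(\lambda)+8\beta\le\ell_k(\lambda)+\tau.$$

**Step 2: uniform convergence.** The maps
$$z\mapsto\psi\big(y_i^\circ(f_0(x_i^\circ)+z)\big)-\psi\big(y_i^\circ f_0(x_i^\circ)\big)$$
are $1/\tau$-Lipschitz and vanish at zero. In $L^\Lambda$, symmetrization costs a factor $2$, and the contraction principle [LT91, Theorem 4.12] removes these maps at the cost of a factor $2/\tau$. Thus, with independent random signs $\sigma_i$,
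$$\Big\|\sup_{\lambda\in W}|\Psi(\lambda)-\mathbb E\Psi(\lambda)|\Big\|_{L^\Lambda}\le\|\Psi(0)-\mathbb E\Psi(0)\|_{L^\Lambda}+\frac4\tau\Big\|\sup_{\lambda\in W}\Big|\frac1m\sum_i\sigma_i\zeta_i\chi_i\,\lambda\cdot\Phi_i^\circ\Big|\Big\|_{L^\Lambda}.$$
Apply Lemma 14 with $n_0=m$. For the first term take $(J_0,h_0,R)=(1,1,1)$. For the second take $(J_0,h_0,R)=(J,h,M)$ and $z=\lambda/2$. Since $M=O(\sqrt h)$, the right side is
$$O\big(\sqrt{h\Lambda/m}+h\Lambda/m\big)=O(C_2^{-1/2})\le\tau/e.$$
So except with probability $\delta_k/16$, we have $\nu(\psi(yf_\lambda))\le\Psi(\lambda)+\tau$ for all $\lambda\in W$.

**Step 3: removing the clipping.** Let $w=u+rA\lambda$, so that $w\cdot x/r=f_\lambda(x)-\lambda\cdot\Delta(x)$. By Lemma 15 and the first two steps,
$$\nu(\mathbf 1\{y\,w\cdot x\le0\})\le\nu(\psi(y\,w\cdot x/r))\le\nu(\psi(yf_\lambda))+\beta/\tau\le\ell_k(\lambda)+3\tau.\qquad∎$$

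### C.4 Proof of Theorem 4

**Per-phase progress.** Suppose $\|u-w^*\|_2\le r$, which holds for $k=1$. Under (4.1), the expected number of queried labels is at most $3Km$. By Lemma 13, at most $6Km$ are queried, except with probability $\delta_k/16$. This bound and the conclusions of Propositions 6–8 hold together with probability at least $1-\delta_k$.

On that event, $\ell_k(\hat\lambda)\le11U\tau$, and so
$$\Pr(y\,v_k\cdot x\le0,\ |u\cdot x|\le Br)\le14U\tau r=Lr/16.$$
For $k=1$, the band is all of $\mathbb R^d$. For $k\ge2$, the inequality $y\,v_k\cdot x\le0$ forces $|(w-u)\cdot x|\ge|u\cdot x|$ for some $w\in\{v_k,w^*\}$. Both vectors are within distance $r$ of $u$. By Lemma 11, the contribution from outside the band is at most $6Ur/B^3=Lr/16$.

Hence $\Pr(y\,v_k\cdot x\le0)\le Lr/8<1$. In particular $v_k\ne0$, and Assumption 1(b) gives $\theta(v_k,w^*)\le r/8$. Put $\hat v=v_k/\|v_k\|_2$. Since $\mathcal H_s(\hat v)$ is a nearest $s$-sparse vector to $\hat v$,
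$$\|w_k-w^*\|_2\le2\|\mathcal H_s(\hat v)-w^*\|_2\le4\|\hat v-w^*\|_2\le r/2.$$
By induction, with probability at least $1-\delta$ we have $\|w_{k_0}-w^*\|_2\le2^{-k_0}\le\epsilon/(4U)$. Lemma 11 then gives $\mathrm{err}_D(w_{k_0})\le\epsilon$.

**Complexity.** If $\xi=\xi_0/\sqrt h$, then $\xi^2h^2\le h$. Otherwise $\xi=O(\eta/\epsilon)$. For $j=k_0-k$, we have $1/r_k\le2^{-j}\cdot4U/\epsilon$ and $\ln(1/\delta_k)=\ln(2/\delta)+2\ln(j+1)$. Summing over $j$,
$$\sum_kN_k=O\Big(\frac h\epsilon\ln\frac{16J}{h\delta}+\min\Big\{\frac{\eta^2h^2}{\epsilon^3}\ln\frac{16J}{h\delta},\ \frac{\eta J}{\epsilon^2}\ln\frac{16J}\delta\Big\}\Big).$$
The number of labels is $O\big(k_0h\ln\frac{16Jk_0}{h\delta}\big)$. Part 1 follows from $J=5d$ and $h=2s$. Part 2 follows from $J\le(16d)^t$ and $h\le3s/t$. Step 4 is a Lipschitz convex program over $W$, so Proposition 6 gives the stated running time. ∎

## Appendix D. Proof of Theorem 9

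Notation in this appendix is local.

### D.1 The hard instances

Write $x=(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$. Put $\bar s=s-1$, $\theta=20\epsilon$ and $\alpha=\tan\theta$. Then $20\epsilon\le\alpha\le22\epsilon$ and $\sin\theta\ge19\epsilon$.

Let $v\in\mathbb R^{d-1}$ equal $1/\sqrt{\bar s}$ on a uniformly random set of $\bar s$ coordinates, and zero elsewhere. The target is $w_v=(\cos\theta,\,v\sin\theta)$. For independent $v,v'$, the overlap $S=\bar s\,(v\cdot v')$ is a nonnegative integer, and
$$\Pr(S\ge i)\le\binom{\bar s}{i}\Big(\frac sd\Big)^i\le e^{-i\Lambda_0}.\tag{D.1}$$

Let $\varphi$ and $F$ be the standard normal density and distribution function. Let $H_j$ be the orthonormal Hermite polynomials. Write $\omega=(x_0,y)$ and $b=x_0/\alpha$. Integrals over $\omega$ include the sum over $y=\pm1$. Define
$$a_j(\omega)=\varphi(x_0)\int\mathbf 1\{y(b+z)>0\}H_j(z)\varphi(z)\,dz.$$
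Then $a_0=\varphi(x_0)F(yb)$ is the clean density of $\omega$. The identity $(H_{j-1}\varphi)'=-\sqrt j\,H_j\varphi$ gives
$$a_1=y\,\varphi(x_0)\varphi(b),\qquad |a_j|=\varphi(x_0)\varphi(b)\,|H_{j-1}(b)|/\sqrt j\quad(j\ge1).$$
Set $Z=\int|a_1|\,d\omega=\sqrt{2/\pi}\,\sin\theta$ and $\mu=(1-\eta)Z/\eta$. Then $14\epsilon/\eta\le\mu\le16\epsilon/\eta$.

The distribution $P_v$ returns a clean example for $w_v$ with probability $1-\eta$. Otherwise it draws $\omega$ with density $|a_1|/Z$, and then draws $x'\sim N(-y\mu v,I)$. The density of $\omega$ under $P_v$ is
$$p=(1-\eta)(a_0+|a_1|/\mu),$$
which does not depend on $v$. Under $Q$, the pair $\omega$ has density $p$, and $x'\sim N(0,I)$ is independent of it.

Every classifier has error under $Q$ at least
$$(1-\eta)\int\varphi(x_0)F(-|b|)\,dx_0=(1-\eta)\theta/\pi\ge6\epsilon.\tag{D.2}$$
A classifier with clean error at most $\epsilon$ for $w_v$ has error at most $2\epsilon$ under $P_v$.

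**Lemma 16.** *The likelihood ratio $\mathcal L_v=dP_v/dQ$ has an expansion $\sum_jc_j(\omega)H_j(v\cdot x')$ in $L^2(Q)$, with $c_0=1$ and $c_1=0$. Let $\Gamma(\rho)=\sum_{j\ge2}\mathbb E_Q[c_j^2]\,\rho^j$. Then*
$$\Gamma(\rho)\le4\alpha\rho^2\Big(\frac1{1-\rho}+\frac{\mu^2}2e^{\mu^2\rho}\Big)\quad(0\le\rho<1),\qquad \Gamma(1)\le4+2\alpha\mu^2e^{\mu^2}.$$
*In particular, $\Gamma(\rho)\le8\alpha\mu^2\rho^2$ for $0\le\rho\le1/\mu^2$.*

*Proof.* The likelihood ratio depends only on $\omega$ and $v\cdot x'$, and $c_j=\mathbb E_{P_v}[H_j(v\cdot x')\mid\omega]$. The mean of $H_j$ under $N(a,1)$ is $a^j/\sqrt{j!}$. Therefore
$$p\,c_j=(1-\eta)\Big(a_j+\frac{|a_1|}\mu\cdot\frac{(-y\mu)^j}{\sqrt{j!}}\Big).$$
This equals $p$ for $j=0$ and vanishes for $j=1$. Since $p\ge(1-\eta)a_0$,
$$\mathbb E_Q[c_j^2]\le2\int\frac{a_j^2}{a_0}\,d\omega+\frac{2\mu^{2j-2}}{j!}\int\frac{a_1^2}{a_0}\,d\omega.\tag{D.3}$$

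The Mills ratio bound $\varphi(b)\le(1+|b|)F(-|b|)$ gives $\varphi(b)/(F(b)F(-b))\le2(1+|b|)$. Also $\int b^2H_{j-1}(b)^2\varphi(b)\,db=2j-1$. Hence for $j\ge1$,
$$\int\frac{a_j^2}{a_0}\,d\omega=\frac1j\int\varphi(x_0)\frac{\varphi(b)^2H_{j-1}(b)^2}{F(b)F(-b)}\,dx_0\le\frac{2\alpha\,(1+\sqrt{2j-1})}{j\sqrt{2\pi}}\le2\alpha.$$
Insert this in (D.3) and use $\sum_{j\ge2}z^j/j!\le z^2e^z/2$. This proves the bound for $\rho<1$.

For $\rho=1$, Parseval's identity gives $\sum_ja_j^2=\varphi(x_0)a_0$, so $\sum_j\int a_j^2/a_0\,d\omega=2$. With (D.3), this proves the bound on $\Gamma(1)$ and square integrability. The last claim follows from $\mu\ge14$. ∎

### D.2 The information-theoretic bound

By the first inequality of (D.1), $\Pr(S>\bar s/2)\le(4s/d)^{\bar s/2}$. Greedy selection therefore gives a set $V$ of at least $(d/4s)^{\bar s/2}\ge8$ vectors with pairwise inner products at most $1/2$. Any two of their halfspaces disagree with probability at least $\sin\theta/\pi>2\epsilon$. So a successful learner identifies $v\in V$.

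Let $v$ be uniform in $V$. By Fano's inequality, the sample must carry at least $\frac13\ln|V|$ nats about $v$. Clean instances are independent of $v$. Hence $n$ clean labeled examples carry at most $n$ times the conditional entropy of $y$ given $x_0$. That entropy is $\int\varphi(x_0)\,\mathrm{Ent}(F(x_0/\alpha))\,dx_0=O(\alpha)$, where $\mathrm{Ent}$ is the binary entropy. Part 1 follows.

### D.3 The low-degree bound

By (D.2), evaluating the learner's output on $O(1/\epsilon)$ fresh examples and thresholding its error at $4\epsilon$ gives the claimed test.

For $c$ small enough, the hypotheses imply
$$4t\le\bar s/\mu^2,\qquad n\le\frac{\bar s^2\Lambda_0}{128\,\alpha\mu^2t}.$$
Project $\mathbb E_v\mathcal L_v^{\otimes n}$ onto the functions in $L^2(Q^n)$ that have degree at most $t\Lambda_0$ in $x_1',\dots,x_n'$, with arbitrary dependence on $\omega_1,\dots,\omega_n$. Recall that
$$\mathbb E_Q[H_j(v\cdot x')H_l(v'\cdot x')]=\mathbf 1\{j=l\}\,(v\cdot v')^j.$$
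So the projection has squared norm $\mathbb E\,G(S/\bar s)$, where $G$ is the power series $(1+\Gamma(\rho))^n$ truncated at degree $t\Lambda_0$. By Cauchy–Schwarz, it suffices to show $\mathbb E\,G(S/\bar s)-1\le2(s^2/d)^{3/4}$.

The coefficients of the series are nonnegative, and $G(0)=1$. For $1\le i\le4t$, Lemma 16 gives
$$G(i/\bar s)\le\exp(8n\alpha\mu^2i^2/\bar s^2)\le e^{i\Lambda_0/4}.$$
For $i>4t$, the degree bound and the inequality $ez\le e^z$ give
$$G(i/\bar s)\le\Big(\frac i{4t}\Big)^{t\Lambda_0}G(4t/\bar s)\le\Big(\frac{ei}{4t}\Big)^{t\Lambda_0}\le e^{i\Lambda_0/4}.$$
By (D.1), $\mathbb E\,G(S/\bar s)-1\le\sum_{i\ge1}e^{-3i\Lambda_0/4}\le2(s^2/d)^{3/4}$. This proves Part 2.

### D.4 The statistical query bound

Put $\kappa=4\alpha\mu^2/\bar s^2$, and again use $4t\le\bar s/\mu^2$. Increasing $n$ only strengthens the oracle, so we may take $n=1/(8\kappa t^2)$. Then $n\ge\mu^2/(2\alpha)\ge1/\epsilon$.

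Lemma 16 gives $\Gamma(i/\bar s)\le2\kappa t^2$ for $i\le t$. It also gives
$$\Gamma(i/\bar s)\le\kappa i^2e^i\le\kappa e^{2i}\qquad(1\le i\le\bar s).$$
For $i<\bar s$, this uses $\bar s/(\bar s-i)\le i+1$ and $\mu^2\le\bar s$. For $i=\bar s$, it uses $\epsilon\ge e^{-s}$. Since $\Lambda_0\ge4$, (D.1) shows that every set $\mathcal B$ of prior mass $a$ satisfies
$$\big\|\mathbb E_v[\mathbf 1_{\mathcal B}(v)(\mathcal L_v-1)]\big\|_{L^2(Q)}^2=\mathbb E\big[\mathbf 1_{\mathcal B}(v)\mathbf 1_{\mathcal B}(v')\Gamma(S/\bar s)\big]\le2\kappa t^2a^2+\kappa e^{-t\Lambda_0/2}.\tag{D.4}$$

Fix a query $g$, with mean $p_v$ under $P_v$ and mean $p_0$ under $Q$. If $p_0$ is not a valid answer for $P_v$, then
$$\mathrm{Var}_Q(g)\le p_0(1-p_0)\le p_v(1-p_v)+|p_v-p_0|\le2n(p_v-p_0)^2.$$
Let $\mathcal B$ consist of those $v$ for which this answer is invalid and $p_v-p_0$ has a given sign. If $\mathrm{Var}_Q(g)=0$, then $\mathcal B$ is empty. Otherwise, use $p_v-p_0=\mathbb E_Q[(g-p_0)(\mathcal L_v-1)]$. By Cauchy–Schwarz, the left side of (D.4) is at least $a^2/(2n)=4\kappa t^2a^2$, so $a\le e^{-t\Lambda_0/4}$. Thus $p_0$ is a valid answer outside a set of prior mass at most $2e^{-t\Lambda_0/4}$.

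Let the oracle answer $p_0$ whenever that is valid. Fix the learner's randomness, and consider the run in which every answer is the mean under $Q$. Treat the error indicator of its output as one more query. If that output is accurate for $w_v$, then $p_v\le2\epsilon$ and $p_0\ge6\epsilon$, so this last answer is invalid because $n\ge1/\epsilon$.

The learner can therefore succeed on $v$ only if some answer in this run is invalid for $v$. With $q$ queries, a union bound gives $2(q+1)e^{-t\Lambda_0/4}\ge2/3$. This proves Part 3. ∎
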